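\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\FRO}{\mathrm{FR}^{\mathcal O}_p}
\newcommand{\CFR}{\mathrm{CFR}_p}

\title{Capacitated Fair-Range Clustering:\\
Short Proofs of Hardness and Parameterized Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair-range clustering asks for $k$ centers of small $k$-median or $k$-means cost,
subject to lower and upper bounds on the number of centers from each of $t$
possibly intersecting groups. Gadekar and Thejaswi (ICML 2026) proved that the
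problem is hard to approximate within any polynomial factor, even on trees and
even when feasible solutions are easy to find. Their theorem excludes polynomial
time unless $\mathsf P=\mathsf{NP}$, and time $f(k)n^{o(k)}$ under Gap-ETH.

We prove this theorem by one elementary reduction with a single client. It needs
no PCP theorem and no consistency gadgets. It also gives more: ETH replaces
Gap-ETH, the number of groups drops from $O(k^3\log n)$ to $O(k\log n)$, and the
$k$-median gap is exactly the aspect ratio of the tree.

We also give a short proof of their companion result, the parameterized
$(3+\epsilon)$- and $(9+\epsilon)$-approximations under capacities. The new
algorithm is deterministic and uses no coreset.
\end{abstract}

\section{Introduction}\label{sec:intro}

In center-based clustering, one opens $k$ facilities and sends every client to
an open facility. The $k$-median objective adds up the distances travelled, and
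the $k$-means objective adds up their squares. Two kinds of side constraints are
common. \emph{Capacities} limit how many clients a facility may receive.
\emph{Fair-range constraints} prescribe how many open facilities may come from
each demographic group. Both arise, for example, in choosing a committee whose
members can each represent only so many people, and which must be balanced by
age, gender and region. As in this example, the groups usually intersect.

With intersecting groups, it is NP-hard just to satisfy the fair-range
constraints~\cite{TOG21}. One might hope that this is the only obstacle to
approximation. The main theorem of Gadekar and Thejaswi~\cite{GT25} refutes this
hope: polynomial factors remain out of reach when feasible solutions are easy to
find. They complement it with algorithms for a constant number of groups.%
\footnote{Theorem numbers and comparisons refer to the arXiv version
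of~\cite{GT25}, from May 2025.}

Their hardness proof starts from gap versions of 3-SAT. It creates a client for
each clause, or batch of clauses, and a facility for each local assignment.
Further groups force overlapping local assignments to agree. Their parameterized
algorithm rests on coresets for capacitated clustering. This suggests the
following question.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Question:} \emph{Can these results be proved
at full strength without gap problems, consistency gadgets or coresets?}}}
\end{center}

We show that they can. Throughout, $n$ is the number of points in the instance.

\xhdr{Hardness of Approximation}
Our main contribution is a short proof of all three forms of the hardness theorem
(Theorems~\ref{thm:np}--\ref{thm:eth}). The instance has one client, and only
one facility is near it. The constraints allow that facility to be opened
exactly when a given formula is satisfiable. A distant wildcard facility keeps
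the instance feasible in any case. The two proofs compare as follows, where
$\Delta$ is the aspect ratio.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Proof in~\cite{GT25} & This paper\\
\midrule
Polynomial time: starts from & H{\aa}stad's theorem~\cite{Has01} & NP-hardness of 3-SAT\\
Time $f(k)n^{o(k)}$: assumes & Gap-ETH & ETH\\
Consistency groups & per variable and clause pair & none\\
Lower bounds only & separate argument & by construction\\
Number of groups & $O(k^3\log n)$ & $O(k\log n)$\\
$k$-median gap on trees & about $\Delta/16$ & $\Delta$\\
\bottomrule
\end{tabular}
\end{center}

\xhdr{Approximation Algorithms}
We also reprove the parameterized approximation theorem of~\cite{GT25}, with the
same factors and time bound (Theorem~\ref{thm:fpt}). A greedy procedure discards
all but $2^t(k\epsilon^{-1}\log n)^{O(1)}$ facilities, and we search the rest
exhaustively. The only external subroutine is minimum-cost flow.

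\medskip
Section~\ref{sec:related} credits the ideas we use, and Section~\ref{sec:problem}
fixes notation. Sections~\ref{sec:hard} and~\ref{sec:alg} state and explain the
results, and Section~\ref{sec:discussion} discusses their scope. Complete proofs
are in Appendices~\ref{app:hard} and~\ref{app:alg}, which are independent of
each other.

\section{Related work}\label{sec:related}

For disjoint groups and no capacities, Hotegni et al.~\cite{HMV23} gave
constant-factor approximations in polynomial time. For intersecting groups,
Thejaswi et al.~\cite{TOG21} observed that lower bounds on groups encode
dominating set. Running-time lower bounds based on this observation appear
in~\cite{TGOO22}. In those reductions, feasibility itself is hard. For instances
where it is easy, the only earlier proof we know is that of~\cite{GT25}.

Our reduction combines the observation of~\cite{TOG21} with two classical ideas.
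Splitting the variables into blocks and listing the assignments of each block is
the reduction of P\u{a}tra\c{s}cu and Williams~\cite{PW10} from satisfiability
to dominating set. Providing a solution that is always available but very
expensive goes back to Sahni and Gonzalez~\cite{SG76}. Our contribution is to
notice that one pair of facilities and one client suffice to join these ideas.

On the algorithmic side, guessing a \emph{leader} near each optimal center,
together with a radius, is due to Cohen-Addad et al.~\cite{CGKLL19}. Cohen-Addad
and Li~\cite{CL19} obtained the factors $3+\epsilon$ and $9+\epsilon$ under
capacities. They take the leaders from a coreset and open a facility of largest
capacity near each. Classifying facilities by the groups that contain them comes
from~\cite{TGOO22}. The algorithm of~\cite{GT25} combines these techniques, and
we keep all of them except the coreset.

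The closest predecessor of our algorithm is that of Goyal et al.~\cite{GJK20}.
They sample clients according to their cost in an approximate solution, keep $k$
facilities per sample, and try all $k$-subsets. Their framework constrains
clusters and does not cover facility-dependent capacities. Dai et
al.~\cite{DLP25} handle such capacities without coresets, and for general norms,
using LP rounding, sampling and color coding. Lists of $k$ candidates also serve
to keep facilities distinct in work of Dai and Li on sum of radii~\cite{DL26}.
Our main departure is the deterministic construction of leaders in
Lemma~\ref{lem:leaders} and its analysis by one recurrence. It is a version of
sampling by cost in rounds~\cite{AV07,BMVKV12} in which each random sample is
replaced by an $\epsilon$-net~\cite{HW87}, found by the usual greedy
rule~\cite{Lov75}.

\section{The Capacitated Fair-Range Clustering Problem}\label{sec:problem}

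We use the model of~\cite{GT25}. The exponent $p\in\{1,2\}$ selects the
objective: $p=1$ is $k$-median and $p=2$ is $k$-means.

\begin{definition}[The problem $\CFR$]
An instance consists of clients $C$ and facilities $F$ in an $n$-point metric
space with distance $d$, a positive integer $k\le n$, capacities
$\zeta:F\to\mathbb Z_{\ge0}$, and groups $G_1,\dots,G_t$ covering $F$, with
bounds $\alpha_i\le\beta_i$. A solution is a set $S\subseteq F$ with $|S|\le k$
and a map $\rho:C\to S$. It is \emph{feasible} if
\[
\alpha_i\le|S\cap G_i|\le\beta_i\quad\text{for all }i,
\qquad
|\rho^{-1}(f)|\le\zeta(f)\quad\text{for all }f\in S.
\]
Its cost is $\sum_{c\in C}d(c,\rho(c))^p$, and $\opt$ is the least cost of a
feasible solution.
\end{definition}

We write $\FRO$ for the uncapacitated problem restricted to instances on which
a feasible solution can be found in polynomial time. On our hard instances, the
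\emph{greedy rule} finds one: repeatedly open a facility that lies in the most
groups whose lower bound is still unmet.

A \emph{tree metric} is the shortest-path metric of a weighted tree whose
vertices include $C\cup F$; here $n$ counts all vertices. The \emph{aspect ratio}
$\Delta$ is the largest distance divided by the smallest nonzero distance. As
in~\cite{GT25}, we assume $\Delta=n^{O(1)}$. We write
$d(x,A)=\min_{a\in A}d(x,a)$.

\section{On the Hardness of Approximation When Feasibility Is Easy}
\label{sec:hard}

The three statements below imply Theorems~4.1, 4.2 and~4.3 of~\cite{GT25},
respectively. Each holds for both $p=1$ and $p=2$.

\begin{theorem}\label{thm:np}
Let $q$ be a polynomial. Unless $\mathsf P=\mathsf{NP}$, the problem $\FRO$ has no
polynomial-time $q(n)$-approximation, even on tree metrics.
\end{theorem}

If clients and facilities are distinct points, every feasible solution is a
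$\Delta^p$-approximation. The next statement shows that this factor is optimal.

\begin{theorem}\label{thm:delta}
Let $g(n)\ge3$ be an integer-valued, polynomially bounded function computable in
time $n^{O(1)}$. For instances of $\FRO$ on tree metrics with $C\cap F=\emptyset$
and $\Delta=g(n)$, it is NP-hard to distinguish $\opt=1$ from $\opt=\Delta^p$.
\end{theorem}

For $p=1$, multiplying all lengths by $k$ makes the gap $k$ versus $\Delta k$.
This covers the formal version in~\cite[Theorem~A.3]{GT25}, whose factors are
below $(\Delta-2)/16$ on trees and below $(\Delta-2)/8$ on general metrics.

Trying all sets of at most $k$ facilities solves the problem in time $n^{O(k)}$.
Approximation does not improve the order of the exponent.

\begin{theorem}\label{thm:eth}
Let $q$ be a polynomial and $f$ any function. Under ETH, and hence under
Gap-ETH, the problem $\FRO$ has no $q(n)$-approximation running in time
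$f(k)n^{o(k)}$. This holds even on tree metrics with $t=O(k\log n)$ groups.
\end{theorem}

\begin{remark}
Every group in our instances has $\alpha_i=1$ and the vacuous upper bound
$\beta_i=k$. The theorems therefore hold with lower bounds only, as
in~\cite[Remark~4.4]{GT25}. They also hold for $\CFR$, since unit capacities
change nothing when there is one client.
\end{remark}

\xhdr{Technical Overview}
Split the variables of a formula into disjoint blocks, and create a facility for
each assignment to each block. Choosing one facility per block is the same as
choosing a truth assignment. Blocks share no variables, so there is no
consistency to enforce. Each clause becomes a group, consisting of the
facilities that satisfy it.

Now add one more choice, between facilities $y$ and $z$. The wildcard $z$ lies in
every clause group, and $y$ lies in none. Thus $z$ can always be chosen, whereas
$y$ can be chosen only with a satisfying assignment. Finally, place one client at
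distance $1$ from $y$ and at distance $D$ from every other facility. The optimum
is $1$ if the formula is satisfiable and $D^p$ otherwise.

\section{Approximation Algorithms for Few Groups}\label{sec:alg}

The following is Theorem~5.5 of~\cite{GT25}, with a deterministic algorithm in
place of a randomized one.

\begin{theorem}\label{thm:fpt}
For $p\in\{1,2\}$ and $\epsilon\in(0,1]$, the problem $\CFR$ has a deterministic
$(3^p+\epsilon)$-approximation running in time
$(2^tk\epsilon^{-1}\log n)^{O(k)}\,n^{O(1)}$.
\end{theorem}

A coreset preserves the optimal assignment cost of every set of centers. We need
much less, because that cost can be computed on the original clients. It is
enough to have a few leaders such that, on average, a center is almost as close
to a leader as it is to its own clients. Fix $\eta\in(0,1/10]$.

\begin{lemma}[Leaders]\label{lem:leaders}
In time $(n/\eta)^{O(1)}$ one can find a nonempty set $L\subseteq C$ of size
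$O(k\eta^{-2}\log^2n)$ such that every map $\rho:C\to F$ with at most $k$ distinct
values satisfies
\[
\sum_{c\in C}d(\rho(c),L)^p\le(1+4\eta)^p\sum_{c\in C}d(c,\rho(c))^p .
\]
\end{lemma}

To find $L$, we weight the clients by their distance to the current leaders, and
add leaders that hit every ball of large weight. The clients that are closer to
a given center than every leader form a ball that was not hit, so their weight
is small.

Capacities and fairness enter only in the second step. For each leader, radius
and pattern of group memberships, we keep the $k$ facilities of largest capacity.

\begin{lemma}[Shortlist]\label{lem:short}
Given a nonempty $L\subseteq C$, in time polynomial in $n$, $t$ and $1/\eta$ one
can find $K\subseteq F$ of size $O(2^tk|L|\eta^{-1}\log n)$ with the following
property. For every feasible $(S,\rho)$ there is a feasible $(S',\rho')$ with
$S'\subseteq K$ and
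\[
d(\rho(c),\rho'(c))\le(2+\eta)\,d(\rho(c),L)\qquad\text{for all }c\in C.
\]
\end{lemma}

The algorithm returns the best solution whose centers lie in $K$.

\section{Conclusions and Discussion}\label{sec:discussion}

\xhdr{Conclusions}
The inapproximability of fair-range clustering has a simple cause. Even when
some feasible solution is easy to find, it is hard to decide whether one
contains a prescribed facility. A single client turns that decision into an
arbitrary gap. With few groups, facilities in the same groups can be exchanged
for one another, and a short list of them suffices.

\xhdr{Limitations}
The paper~\cite{GT25} also contains a separate polynomial-time approximation
result based on tree embeddings (its Theorem~5.1). We neither use nor reprove it.
Our algorithm remains exponential in $k$, and we have not optimized its
constants.

\xhdr{Broader impact}
The results are worst-case statements about one formal notion of fairness. They
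do not say whether that notion suits a particular application.

\appendix

\section{On the Hardness of Approximation: Proofs}\label{app:hard}

\subsection{Reduction from 3-SAT}

\begin{lemma}\label{lem:red}
Let $\phi$ be a 3-CNF formula with $N\ge1$ variables and $m$ clauses, and let
$b\ge1$ and $D\ge3$ be integers. Put $n=b\,2^{\lceil N/b\rceil}+4$. In time
polynomial in $n$, $m$ and $\log D$, one can build an uncapacitated instance on an
$n$-vertex tree such that:
\begin{enumerate}
\item (Parameters) $k=b+1$, $t=k+m$ and $\Delta=D$.
\item (Feasibility) The greedy rule finds a feasible solution.
\item (Gap) $\opt=1$ if $\phi$ is satisfiable, and $\opt=D^p$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.}
Split the variables into $b$ blocks of size $\lceil N/b\rceil$, adding unused
variables if necessary. For $i=1,\dots,b$, let $F_i$ contain one facility for
each truth assignment to block $i$. Let $F_0=\{y,z\}$ contain two more
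facilities. The groups are $F_0,\dots,F_b$ and, for each clause $Q$,
\[
G_Q=\{z\}\cup\{\sigma\in F_1\cup\dots\cup F_b:\ \sigma\text{ makes a literal of }Q\text{ true}\}.
\]
Set $k=b+1$. Every group has lower bound $1$ and upper bound $k$.

There is one client $c$ and one auxiliary vertex $h$. The tree has an edge $cy$
of length $1$, an edge $yh$ of length $D-2$, and an edge of length $1$ from $h$
to every facility other than $y$. Its smallest distance is $1$ and its largest
is $D$, which gives the parameters.

\xhdr{Feasibility}
Each facility lies in exactly one $F_i$, and $z$ lies in all clause groups. So
the first greedy choice meets all clause groups and one $F_i$. The next $b$
choices meet the remaining sets $F_i$.

\xhdr{Gap}
The $k$ groups $F_0,\dots,F_b$ are disjoint, so a feasible set has exactly one
facility from each. A feasible set containing $y$ therefore omits $z$, and its
other members form a truth assignment. A set of this form meets $G_Q$ exactly
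when the assignment satisfies $Q$. Hence some feasible set contains $y$ if and
only if $\phi$ is satisfiable. The client is at distance $1$ from $y$ and at
distance $D$ from every other facility, and the claim follows.
\end{proof}

Note that $n$ does not depend on $D$, so we may choose $D$ as a function of $n$.

\subsection{Polynomial time inapproximability}

\begin{proof}[Proof of Theorems~\ref{thm:np} and~\ref{thm:delta}]
Apply Lemma~\ref{lem:red} with $b=N$, so that $n=2N+4$, and with $D=g(n)$. Since
3-SAT is NP-hard, this proves Theorem~\ref{thm:delta}. For Theorem~\ref{thm:np},
take $D=n^a$, where $a$ is a fixed positive integer with $n^a>q(n)$ for all
$n\ge2$. A $q(n)$-approximation then returns a solution of cost below $D^p$
exactly when $\phi$ is satisfiable.
\end{proof}

\subsection{Parameterized inapproximability}

We use ETH in its standard sparse form.

\begin{hypothesis}[ETH]\label{hyp:eth}
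There are constants $B,\tau>0$ such that no algorithm decides satisfiability of
3-CNF formulas with $N$ variables and at most $BN$ clauses in time
$O(2^{\tau N})$.
\end{hypothesis}

By the sparsification lemma~\cite{IPZ01}, this is equivalent to the version with
no bound on the number of clauses. That lemma is not needed to recover the
theorem of~\cite{GT25}. Gap-ETH, as stated there (Hypothesis~A.9), already
concerns formulas with $O(N)$ clauses, and deciding satisfiability solves the gap
problem. So it implies Hypothesis~\ref{hyp:eth} directly.

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Suppose that a $q(n)$-approximation runs in time $f(k)n^{e(k)}$, where
$e(k)=o(k)$. Given $\phi$ with $m\le BN$, apply Lemma~\ref{lem:red} with a
constant $b$, chosen below, and with $D=n^a>q(n)$ as above. Since
$N\le b\log_2n$, the instance has $t=k+m\le(B+1)k\log_2n$ groups.

As before, the approximation decides whether $\phi$ is satisfiable. For fixed
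$b$, the value $f(b+1)$ is a constant and $n=O(2^{N/b})$. Up to a constant
factor, the total time is therefore at most
\[
2^{N(e(b+1)+O(1))/b}\cdot N^{O(1)},
\]
where the terms $O(1)$ do not depend on $b$. For large enough $b$ we have
$(e(b+1)+O(1))/b<\tau$, contradicting Hypothesis~\ref{hyp:eth}.
\end{proof}

The reduction is deterministic, so the same proof excludes randomized algorithms
under the randomized form of either hypothesis.

\section{A Fixed Parameter Tractable Approximation Algorithm: Proofs}
\label{app:alg}

Scale the metric so that all nonzero distances lie in $[1,\Delta]$. For
$u:C\to\mathbb R$, write $\|u\|=(\sum_{c\in C}|u(c)|^p)^{1/p}$. This is a norm,
which lets us treat both objectives at once.

\subsection{Constructing the leaders}

\begin{proof}[Proof of Lemma~\ref{lem:leaders}]
Start with a set $A$ consisting of one arbitrary client. Perform the following
round $J=1+\lceil\log_2(n\Delta)\rceil$ times, and let $L$ be the final set.

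\xhdr{One round}
Put $w(c)=d(c,A)^p$ and $\theta=\eta^p/k$. A \emph{ball} is a set
$\{c\in C:d(c,f)<r\}$ with $f\in F$ and $r\ge0$. There are at most $n^2$ distinct
nonempty balls. Call a ball \emph{heavy} if its total weight exceeds
$\theta\,w(C)$. Keeping the weights fixed, repeatedly add to $A$ a client that
lies in the most heavy balls not yet hit, until all are hit. Call the resulting
set $A'$.

A client drawn with probability proportional to $w$ lies in any given heavy ball
with probability above $\theta$. By averaging, each greedy step hits more than a
$\theta$ fraction of the remaining heavy balls. So a round adds
$O(\theta^{-1}\log n)$ clients, which gives the bounds on $|L|$ and on the time.

\xhdr{The recurrence}
Fix $\rho$, and put $R=\|d(\cdot,\rho(\cdot))\|$ and
$\Phi(A)=\|d(\rho(\cdot),A)\|$. For each value $f$ of $\rho$, the ball
$\{c:d(c,f)<d(f,A')\}$ misses $A'$, so it is not heavy. The union $Z$ of these
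at most $k$ balls thus has $w(Z)\le\eta^pw(C)$. Moreover,
\[
d(\rho(c),A')\le
\begin{cases}
d(c,\rho(c)) & \text{if }c\notin Z,\text{ by the definition of }Z,\\
d(c,\rho(c))+d(c,A) & \text{if }c\in Z,\text{ since }A\subseteq A'.
\end{cases}
\]
Taking norms, and then using $d(c,A)\le d(c,\rho(c))+d(\rho(c),A)$, we obtain
\[
\Phi(A')\le R+w(Z)^{1/p}\le R+\eta\,\|d(\cdot,A)\|\le(1+\eta)R+\eta\,\Phi(A).
\]
Initially $\Phi(A)\le n\Delta$. After $J$ rounds, therefore,
\[
\Phi(L)\le\frac{1+\eta}{1-\eta}\,R+\eta^Jn\Delta\le\frac{1+\eta}{1-\eta}\,R+\eta .
\]
If $\Phi(L)=0$ we are done. Otherwise $\Phi(L)\ge1$, so the last term is at most
$\eta\,\Phi(L)$. Hence $\Phi(L)\le\frac{1+\eta}{(1-\eta)^2}R\le(1+4\eta)R$, where
the final step uses $\eta\le1/10$.
\end{proof}

\subsection{Constructing the shortlist}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
The \emph{type} of a facility is the set of groups containing it. At most
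$\min(2^t,n)$ types occur. The \emph{radii} are $0$ and the numbers $(1+\eta)^j$
for integers $0\le j\le\lceil\log_{1+\eta}\Delta\rceil$. For each leader
$\ell\in L$, radius $r$ and occurring type, consider the facilities of that type
within distance $r$ of $\ell$. List $k$ of them with the largest capacities, or
all of them if there are fewer than $k$. Let $K$ be the union of the lists. It
has the stated size.

Take a feasible solution with a center $f\notin K$. Let $\ell$ be a leader
nearest to $f$, and let $r$ be the least radius with $r\ge d(f,\ell)$. Then
$r\le(1+\eta)d(f,L)$. The facility $f$ was eligible for the list of $\ell$, $r$
and its own type, but was left out. So that list has $k$ members, each of
capacity at least $\zeta(f)$. At most $k-1$ centers other than $f$ are open, so
some member $f'$ of the list is not open.

Close $f$, open $f'$, and move the clients of $f$ to $f'$. The number of centers
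in each group is unchanged and the capacities are respected. Also,
\[
d(f,f')\le d(f,\ell)+r\le(2+\eta)\,d(f,L).
\]
Repeat until all centers lie in $K$. A center in $K$ is never closed, so each
client moves at most once.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fpt}}

Set $\eta=\epsilon/70$, and compute $L$ and $K$ by Lemmas~\ref{lem:leaders}
and~\ref{lem:short}. For every $S\subseteq K$ with $|S|\le k$ that satisfies the
group bounds, use minimum-cost flow to find a cheapest assignment of $C$ to $S$
within the capacities, if there is one. Return the cheapest solution found.

\xhdr{Approximation factor}
Let $(S,\rho)$ be optimal, let $R=\opt^{1/p}$, and let $(S',\rho')$ be given by
Lemma~\ref{lem:short}. The algorithm tries $S'$. By the triangle inequality and
the two lemmas,
\[
\|d(\cdot,\rho'(\cdot))\|
\le R+(2+\eta)\,\|d(\rho(\cdot),L)\|
\le\bigl(1+(2+\eta)(1+4\eta)\bigr)R
\le(3+10\eta)R .
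\]
For $p\in\{1,2\}$ we have $(3+10\eta)^p\le3^p+70\eta=3^p+\epsilon$, as required.

\xhdr{Running time}
We have $|K|=O(2^tk^2\epsilon^{-3}\log^3n)$. The algorithm tries at most
$(|K|+1)^k$ sets and spends polynomial time on each. The total is
$(2^tk\epsilon^{-1}\log n)^{O(k)}\,n^{O(1)}$. \qed

\end{document}
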